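# Composite-Likelihood Pruning of Latent DAGs: A Quadratic Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The composite likelihood Bayesian information criterion (CLBIC) has recently been used to prune directed acyclic graphs (DAGs) whose nodes are latent variables measured by categorical items. The procedure is consistent when the number $m$ of latent variables is fixed. We ask how many respondents it needs, as $m$ grows, before it stops deleting true edges. For forest-structured DAGs with strong edges, the answer is of order $m^2\log m$, although order $\log m$ respondents suffice to recover these graphs from the same bivariate tables. The lower bound holds on a tree whose coefficients all equal a fixed constant, whatever the initial graph, and for marginal composite likelihoods of every fixed order. We also derive the exact boundary at which the pairwise CLBIC detects a weak edge of a tree. With branching at most $d$ and edge correlations at most $\rho$, the worst-case loss becomes polynomial in $m$ when $d\rho^2>1$. On the balanced tree, it does so only when $d\rho^3>1$.

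**Keywords:** Latent variables, causal discovery, composite likelihood, effective number of parameters, sample complexity, Kesten–Stigum threshold

## 1 Introduction

### 1.1 Background

When latent variables are measured by categorical items, the marginal likelihood is a high-dimensional integral, and evaluating it throughout a graph search is impractical. Zhang, Chen, and Moustaki (2026a) avoid this integral in their DAG-CLIP algorithm by summing the log-likelihoods of all item pairs. A screening step proposes a DAG, and a pruning step deletes edges for as long as the CLBIC decreases. They prove that the output is the true Markov equivalence class (MEC) with probability tending to one, for a fixed number of latent variables.

The computational motivation for this method is strongest when the number of latent variables is large. In that regime, the CLBIC differs from the ordinary BIC in an important way. The BIC charges $\log n$ for each edge. The CLBIC charges $\log n$ times the change in an effective number of parameters, which depends on all item pairs, including those far from the edge. It is therefore natural to ask whether distant parts of the graph can make a strong true edge too expensive to keep, and how large a sample prevents this.

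### 1.2 Contributions

We answer this question in three parts.

1. We determine the sample size at which pruning retains the true MEC of a forest-structured DAG. It is given by $n/\log n\asymp m^2$, that is, $n\asymp m^2\log m$. With fewer respondents, DAG-CLIP fails with probability tending to one on a tree with constant coefficients, even if screening returns the true graph. The measurement parameters are estimated jointly with the graph. Replacing pairs by triples, or by subsets of any fixed size, leaves the threshold unchanged.

2. We give an exact formula for the weakest edge of a tree that the pairwise CLBIC retains. The squared detection boundary is a product of two factors, one for each side of the edge.

3. We determine the order of this product on trees of bounded degree. The worst case changes at the Kesten–Stigum threshold $d\rho^2=1$. On the balanced tree, the loss is logarithmic at that threshold, is bounded again just above it, and becomes polynomial beyond $d\rho^3=1$.

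### 1.3 Related Literature

We review composite likelihood model selection, the efficiency of composite likelihood, and graph learning in high dimensions.

The CLBIC is due to Gao and Song (2010). Their theory and that of Gao and Carroll (2017) allow the number of candidate parameters to grow. Ng and Joe (2014) study composite likelihood criteria under local alternatives, and our weak-edge analysis starts from an expansion of this kind. The closest results are the fixed-dimensional consistency theorems of Zhang et al. (2026a) and, for continuous items and the full likelihood, Zhang et al. (2026b). To our knowledge, no earlier work determines how the sample size needed for CLBIC graph selection depends on the number of items.

It is known that composite likelihood can be inefficient; see Varin, Reid, and Firth (2011). Cox and Reid (2004) and Davis and Yau (2011) describe difficulties caused by strong or long-range dependence. Xu, Reid, and Xu (2024) give examples in which additional components or larger margins reduce efficiency. Our results give the sharp worst-case order of such a loss for a graph selection procedure.

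For observed Gaussian variables, sample sizes logarithmic in $m$ suffice for sparse DAGs under suitable conditions (van de Geer and Bühlmann, 2013; Nandy, Hauser, and Maathuis, 2018), and optimal rates are known for polytrees (Wang et al., 2024). The threshold $d\rho^2=1$ of Kesten and Stigum (1966) governs linear reconstruction on trees (Evans et al., 2000) and reconstruction in Gaussian trees (Mossel, Roch, and Sly, 2013). Our variance calculation on trees is of the type used by Evans et al. (2000).

Section 2 gives the model and the criterion, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Model Framework and Pruning Criterion

### 2.1 Model Framework

**Model.** The latent vector $\boldsymbol\eta\sim\mathcal N(\mathbf 0,\Phi)$ has $m$ components with unit variances and satisfies
$$
\boldsymbol\eta=B^\top\boldsymbol\eta+\boldsymbol\zeta,\qquad \boldsymbol\zeta\sim\mathcal N(\mathbf 0,\Omega).
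$$
Here $\Omega$ is diagonal and $B=(\beta_{uv})$ is supported on a DAG. Each latent variable has $q\ge3$ items, so there are $p=qm$ items. Item $j$ measures $\eta_{k_j}$ and follows the probit graded response model with $K\ge2$ categories. In standardized form,
$$
Y_j=y\iff \tau_{j,y}<X_j\le\tau_{j,y+1},\qquad X_j=\lambda_j\eta_{k_j}+(1-\lambda_j^2)^{1/2}E_j,
$$
where $\tau_{j,0}=-\infty$ and $\tau_{j,K}=\infty$. The $E_j$ are standard normal and independent of each other and of $\boldsymbol\eta$. We observe $n$ independent copies $\mathbf Y_1,\dots,\mathbf Y_n$.

**Assumption 1 (Parameter space).** Each $(\lambda_j,\boldsymbol\tau_j)$ is estimated in a fixed compact convex set $\mathcal A$, on which $0<\lambda_j<1$ and the thresholds are strictly increasing. The true item parameters lie in a fixed compact subset of the interior of $\mathcal A$. The diagonal entries of $\Omega$ are restricted to be at least $\omega_->0$.

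A *polyforest* is a DAG whose skeleton is a forest. In a polyforest, the coefficient of an edge is the correlation of its endpoints. Moreover, $\Phi_{uv}$ is the product of the coefficients along the path from $u$ to $v$ if that path exists and has no collider, and is zero otherwise.

**Assumption 2 (Strong polyforest).** The true DAG is a polyforest. Every edge has $|\beta_{uv}|\ge\rho_-$, and every node has $\sum_u\beta_{uv}^2\le\rho_+^2$, where $0<\rho_-\le\rho_+$ and $\rho_+^2<1-\omega_-$.

### 2.2 Technical Tools

**Composite likelihood.** Fix $r\ge2$, and consider models with $p\ge r$. For a set $S$ of $r$ items, let $\pi_S$ be the model distribution of $\mathbf Y_S$, which we call a *table*. Put
$$
cl_i=w\sum_{|S|=r}\log\pi_S(\mathbf Y_{iS}),\qquad w=\binom{p-2}{r-2}^{-1},\qquad L_n=\frac1n\sum_{i=1}^n cl_i .
$$
The case $r=2$ is the pairwise likelihood of DAG-CLIP.

**CLBIC.** For a DAG $G$, let $\widehat L_n(G)$ be the maximum of $L_n$ over its parameter space. Define
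$$
\operatorname{CLBIC}_n(G)=-2n\widehat L_n(G)+\widehat d_{\rm eff}(G)\log n,\qquad \widehat d_{\rm eff}(G)=\operatorname{tr}(\widehat J_G\widehat H_G^{-1}).
$$
Here $\widehat J_G=n^{-1}\sum_i\nabla cl_i\nabla cl_i^\top$ and $\widehat H_G=-\nabla^2L_n$ are evaluated at a maximizer. If $\widehat H_G$ is not positive definite, $\widehat d_{\rm eff}(G)$ may be assigned any nonnegative value. Changing $w$ rescales both terms of the criterion equally, so the normalization does not affect any comparison.

**Pruning.** An MEC is *stable* if no deletion of one edge from a DAG in the class lowers the CLBIC. The pruning step, which is the backward search of Chickering (2002), ends only at a stable class. Thus DAG-CLIP cannot return the true MEC unless that class is stable. If it is stable and screening returns it, then it is the output.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $q,K,r$ and the fixed sets and constants in the statement concerned. We write $A\asymp A'$ if $cA'\le A\le CA'$.

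## 3 Large-sample Theory

### 3.1 Strong Edges

Let $P_{n,m}$ be the infimum of the probability that the true MEC is stable, over all models with at most $m$ latent variables that satisfy Assumptions 1 and 2.

**Theorem 1 (Sample size for pruning).** *For every fixed $r\ge2$, there are constants $c,C>0$ with the following properties.*

*(i) For all $m$ and all $n\ge2$, $\;P_{n,m}\ge1-Cm^2\log n/n$.*

*(ii) If $n\to\infty$ and $n/\log n\le cm^2$, then $P_{n,m}\to0$. More precisely, for any fixed $\rho\in[\rho_-,\rho_+]$ and a constant $c$ depending on $\rho$, there are trees with at most $m$ nodes and all coefficients equal to $\rho$ on which the probability that DAG-CLIP returns the true MEC tends to zero, whatever the screening step.*

The trees in part (ii) consist of two stars joined by a short path.

**Example 1 (Two connected hubs).** Let $\ell=\lfloor\log m/\{2\log(1/\rho)\}\rfloor$, so that $1\le m\rho^{2\ell}<\rho^{-2}$. Take a path on the nodes $0,1,\dots,2\ell+1$. Attach the remaining nodes as leaves, divided as evenly as possible between the two *hubs* $0$ and $2\ell+1$. Direct all edges away from node $0$ and give them coefficient $\rho$. Call this tree $G_m$, and let $G_m'$ be obtained by deleting the middle edge $e_0=(\ell,\ell+1)$.

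Part (ii) follows from two propositions, one for each term of the CLBIC. In both, Assumption 1 holds, the data are generated from $G_m$, $m\to\infty$, and $m^2/n\to0$.

**Proposition 2 (Fit term).** *There is a constant $C_1$ such that*
$$
\mathbb P\{\widehat L_n(G_m)-\widehat L_n(G_m')\le C_1\}\to1 .
$$

**Proposition 3 (Penalty term).** *There is a constant $c_1>0$ such that*
$$
\mathbb P\{\widehat d_{\rm eff}(G_m)-\widehat d_{\rm eff}(G_m')\ge c_1m^2\}\to1 .
$$

The hubs have correlation of order $1/m$, and order $m^2$ item pairs join their two sets of leaves. The composite likelihood treats these pairs as separate evidence, but their scores share the same sampling fluctuation. They add order one to the sensitivity for $e_0$ and order $m^2$ to its variability. Deleting $e_0$ therefore costs at most $2C_1n$ in fit and saves at least $c_1m^2\log n$ in penalty.

The information needed to retain this edge is present in the data. The next proposition is a standard consequence of the methods of Chow and Liu (1968) and Rebane and Pearl (1987), and we include it as a benchmark.

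**Proposition 4 (Benchmark).** *Under Assumptions 1 and 2, a procedure that uses only the bivariate tables recovers the true MEC with probability at least $1-Cm^2e^{-cn}$.*

A common alternative to $\widehat H_G$ is the outer-product estimate
$$
\widetilde H_G=\frac wn\sum_i\sum_S\nabla\log\pi_S(\mathbf Y_{iS})\,\nabla\log\pi_S(\mathbf Y_{iS})^\top ,
$$
used with a generalized inverse if necessary. It has the same threshold, and its upper bound extends to arbitrary DAGs.

**Proposition 5 (Outer-product estimate).** *Theorem 1 remains true with $\widetilde H_G$ in place of $\widehat H_G$. For this version, suppose only Assumption 1, let $\Phi^*$ be the true latent correlation matrix, and let $0<\delta\le1$. With probability at least $1-Cm^2\log n/(n\delta^2)$,*
$$
\operatorname{CLBIC}_n(G)<\operatorname{CLBIC}_n(G')
$$
*simultaneously for all $G$ whose parameter space contains $\Phi^*$ and all $G'$ whose correlation matrices all satisfy $\max_{u,v}|\Phi_{uv}-\Phi^*_{uv}|\ge\delta$.*

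### 3.2 Weak Edges

Example 1 contains two nodes of high degree. To study bounded degrees, we take $r=2$, fix the tree, and let one edge weaken as $n$ grows.

Let $G$ be a tree directed away from a root, and let $e=(a,b)$ be one of its edges. Deleting $e$ leaves two *sides*. Define
$$
W_a=\sum_{j\text{ on the side of }a}\mathbb E(\eta_a\mid Y_j),\qquad \kappa_a=\frac1{\operatorname{corr}^2(\eta_a,W_a)},
$$
and define $W_b$ and $\kappa_b$ in the same way. These quantities do not depend on the coefficient of $e$.

**Theorem 6 (Detection boundary).** *Suppose Assumption 1 holds. Let $e$ have coefficient $\nu\sqrt{\log n/n}$ with $\nu\ne0$, and let the other edges have fixed coefficients satisfying Assumption 2. Put $V_e=\kappa_a\kappa_b$ and $H_e=\mathbb E(\eta_aW_a)\,\mathbb E(\eta_bW_b)>0$. As $n\to\infty$,*
$$
\frac{\operatorname{CLBIC}_n(G\setminus e)-\operatorname{CLBIC}_n(G)}{\log n}\ \xrightarrow{\ \mathbb P\ }\ H_e(\nu^2-V_e).
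$$
*The probability that the true MEC is stable tends to one if $\nu^2>V_e$ and to zero if $\nu^2<V_e$. Moreover, if $\Phi_A$ is the correlation matrix of the side of $a$, then*
$$
\kappa_a\asymp\frac{(\Phi_A^3)_{aa}}{\{(\Phi_A^2)_{aa}\}^2},\tag{1}
$$
*with constants that do not depend on the tree.*

For a single table formed by one item of $a$ and one item of $b$, the same calculation gives a boundary that does not depend on $m$. Any growth of $V_e$ is therefore caused by including the other pairs.

**Theorem 7 (Phase transitions).** *Fix $d\ge2$ and $\rho=d^{-x}\in[\rho_-,\rho_+]$. Let $V^{\rm all}_m$ be the supremum of $V_e$ over trees with at most $m$ nodes, maximum degree at most $d+1$, and absolute coefficients at most $\rho$. Let $V^{\rm bal}_m$ be the maximum of $V_e$ over the edges of the complete $d$-ary tree with $m$ nodes and all other coefficients equal to $\rho$. As $m\to\infty$, their orders are as follows.*

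| Regime | $V^{\rm all}_m$ | $V^{\rm bal}_m$ |
|---|---|---|
| $d\rho^2<1$ | $1$ | $1$ |
| $d\rho^2=1$ | $\log^4m$ | $\log^2m$ |
| $d\rho^3<1<d\rho^2$ | $m^{2-4x}$ | $1$ |
| $d\rho^3=1$ | $m^{2-4x}$ | $\log m$ |
| $d\rho^4<1<d\rho^3$ | $m^{2-4x}$ | $m^{2-6x}$ |
| $d\rho^4=1$ | $m^{2-4x}$ | $m^{1/2}/\log^2m$ |
| $d\rho^4>1$ | $m^{2-4x}$ | $m^{2x}$ |

For the balanced binary tree, the polynomial loss begins at $\rho=2^{-1/3}\approx0.79$, and its exponent is largest at $\rho=2^{-1/4}\approx0.84$. The worst-case exponent $2-4x$ approaches $2$ as $x\downarrow0$, which is the exponent in Theorem 1.

## 4 Discussion

We have shown that pruning with all margins of a fixed order can require quadratically many respondents on graphs that are learnable from logarithmically many. This does not conflict with fixed-dimensional consistency. It shows that the consistency is far from uniform in the number of latent variables, and that better screening cannot remove the difficulty.

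The results have several limitations. First, we have not evaluated the constants, so we draw no conclusion about a particular data set. Second, the upper bounds concern the retention of true edges and do not guarantee the removal of spurious ones. Third, the bounded-degree results take $n\to\infty$ before $m\to\infty$. A joint-limit version of Theorem 7 remains open, as does the extension of Theorem 1(i), with the Hessian estimate, beyond polyforests.

In both analyses, the loss comes from item pairs far from the edge under consideration. This suggests scoring each deletion with the items of the child and its parents only, or reducing the weights of distant pairs.

## Supplementary Material

### S1 Preliminary Lemmas

The tables depend on the parameters only through $\xi=(\Sigma,\boldsymbol\tau)$, where $\Sigma$ is the correlation matrix of the $X_j$. Thus $\Sigma_{jl}=\lambda_j\lambda_l\Phi_{k_jk_l}$ for $j\ne l$. Let $\lambda_+$ be the largest loading allowed by $\mathcal A$. All models lie in the compact convex set $\mathcal X$ on which $\Sigma\succeq(1-\lambda_+^2)I$ and the thresholds lie in the projection of $\mathcal A$.

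For a vector $\mathbf v$ in the coordinates $((\Sigma_{jl})_{j<l},\boldsymbol\tau)$, let $\mathbf v_S$ collect the coordinates that involve only items of $S$. We use the inner product
$$
\langle\mathbf u,\mathbf v\rangle=w\sum_S\mathbf u_S^\top\mathbf v_S .
$$
Each correlation has weight one, and each threshold has weight $(p-1)/(r-1)\ge1$. Hence the Euclidean norm satisfies $|\mathbf v_S|\le\|\mathbf v\|$. The *weight* of a family of tables is $w$ times its size. All tables together have weight at most $Cm^2$.

If $j,l,l'$ are distinct items of one latent variable, then $\lambda_j^2=\Sigma_{jl}\Sigma_{jl'}/\Sigma_{ll'}$. Consequently, any two models satisfy
$$
\max_j|\lambda_j-\lambda_j^\circ|+\max_{u,v}|\Phi_{uv}-\Phi^\circ_{uv}|\le C\|\xi-\xi^\circ\|.\tag{S1}
$$

Let $\xi^*$ be the true value, let $\widehat\pi_S$ be the empirical table, and put
$$
\varepsilon^2=w\sum_S|\widehat\pi_S-\pi_S(\xi^*)|^2,\qquad \varepsilon_\infty=\max_S|\widehat\pi_S-\pi_S(\xi^*)|.
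$$
The multinomial variance and Hoeffding's inequality give
$$
\mathbb E\varepsilon^2\le Cm^2/n,\qquad \mathbb P(\varepsilon_\infty>z)\le Cm^re^{-cnz^2}.\tag{S2}
$$
Let $\mathbf s_i(\xi)$ be the gradient of $cl_i$ in the inner product above. Let $I_S(\xi)$ be the Fisher information of table $S$, and put $\mathcal H(\mathbf u,\mathbf v)=w\sum_S\mathbf u_S^\top I_S(\xi^*)\mathbf v_S$.

**Lemma S1.** *The following hold on $\mathcal X$, with $\Delta=\|\xi-\xi^*\|$.*

*(a) Each $I_S$ is Lipschitz in $\xi_S$ and has eigenvalues in $[c,C]$. Hence $\mathcal H(\mathbf v,\mathbf v)\asymp\|\mathbf v\|^2$.*

*(b) A family of tables of weight $M$ contributes at most $C\sqrt M\|\mathbf v\|$ to $|\langle\mathbf s_i(\xi),\mathbf v\rangle|$. In particular, $\|\mathbf s_i\|\le Cm$. Also, $\|\mathbf s_i(\xi)-\mathbf s_i(\xi^\circ)\|\le C\|\xi-\xi^\circ\|$.*

*(c) $-C\varepsilon\Delta-C\Delta^2\le L_n(\xi)-L_n(\xi^*)\le C\varepsilon\Delta-c\Delta^2$.*

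*(d) $\|\nabla L_n(\xi)\|\le C(\varepsilon+\Delta)$ and $|\nabla^2L_n(\xi)[\mathbf v,\mathbf v]+\mathcal H(\mathbf v,\mathbf v)|\le C(\varepsilon_\infty+\Delta)\|\mathbf v\|^2$.*

*Proof.* The map $\xi_S\mapsto\pi_S$ is smooth near a fixed compact convex set, and its cell probabilities are bounded below there. The map and its derivative are injective. Indeed, the univariate cumulative probabilities are the normal distribution function at the thresholds. Given the thresholds, the derivative of a bivariate lower-orthant probability in the correlation is the bivariate normal density, which is positive (Plackett, 1954).

Compactness now gives (a) and
$$
\operatorname{KL}\{\pi_S(\xi^*)\,\|\,\pi_S(\xi)\}\asymp|\xi_S-\xi_S^*|^2 .
$$
Part (b) follows from the bounded derivatives of $\log\pi_S$ and the Cauchy–Schwarz inequality. For (c), table $S$ contributes $w$ times
$$
-\operatorname{KL}\{\pi_S(\xi^*)\,\|\,\pi_S(\xi)\}+\{\widehat\pi_S-\pi_S(\xi^*)\}^\top\{\log\pi_S(\xi)-\log\pi_S(\xi^*)\},
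$$
and we sum using Cauchy–Schwarz. For (d), the gradient of $\widehat\pi_S^\top\log\pi_S(\xi)$ and the difference between its Hessian and $-I_S(\xi^*)$ are both $O(|\widehat\pi_S-\pi_S(\xi^*)|+|\xi_S-\xi^*_S|)$. Summing proves the claim. ∎

Now divide the items into two sides. Let $\mathcal X'\subset\mathcal X$ be the set on which all correlations across the sides vanish. Let $\xi'$ be $\xi^*$ with these correlations set to zero. Define $\mathcal H'$ as $\mathcal H$, with $I_S(\xi')$ in place of $I_S(\xi^*)$.

**Lemma S2.** *(a) Parts (c) and (d) of Lemma S1 hold for the restriction of $L_n$ to $\mathcal X'$, with $(\xi',\mathcal H')$ in place of $(\xi^*,\mathcal H)$.*

*(b) If $\mathbf g$ has only cross-side coordinates and $\mathbf v$ has none, then $\mathbf v_S^\top I_S(\xi')\mathbf g_S=0$ for every $S$.*

*Proof.* On $\mathcal X'$, each table is the product of its two side margins. Hence $L_n$ is unchanged there if $\widehat\pi_S$ is replaced by the product of its side margins. That product is within $C|\widehat\pi_S-\pi_S(\xi^*)|$ of $\pi_S(\xi')$, because $\xi^*$ and $\xi'$ have the same side margins. The preceding proof therefore gives (a).

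The expression in (b) equals $\sum_{\mathbf y}\partial_{\mathbf v}\log\pi_S(\mathbf y)\,\partial_{\mathbf g}\pi_S(\mathbf y)$. The first factor is a sum of two functions, each depending on one side. The second factor has zero side margins. The sum is therefore zero. ∎

For a polyforest, attach each item to its latent variable by an additional edge with coefficient $\lambda_j$. Let $\theta_e$ be the logarithm of the absolute coefficient of an edge of this extended forest. Call two items *linked* if they are joined by a path without a collider. For a vector $t$ indexed by the edges, write $t(j,l)$ for its sum along this path. Then $\Sigma_{jl}=\pm\exp\theta(j,l)$ for linked pairs, and $\Sigma_{jl}=0$ otherwise.

Along a straight line in the parameters $(\theta,\boldsymbol\tau)$ with direction $t$, the first two derivatives of $\xi$ satisfy
$$
\dot\Sigma_{jl}=\Sigma_{jl}\,t(j,l),\qquad \ddot\Sigma_{jl}=\Sigma_{jl}\,t(j,l)^2,\qquad \ddot{\boldsymbol\tau}=0 .
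$$
At an interior maximizer $\widehat\xi$, the value of $\widehat d_{\rm eff}$ does not depend on the parametrization. In these parameters,
$$
t^\top\widehat Ht=-\nabla^2L_n(\widehat\xi)[\dot\xi,\dot\xi]-\langle\nabla L_n(\widehat\xi),\ddot\xi\rangle.\tag{S3}
$$
When $\widehat H$ is positive definite,
$$
\widehat d_{\rm eff}=\frac1n\sum_i\sup_t\big\{2\langle\mathbf s_i(\widehat\xi),\dot\xi\rangle-t^\top\widehat Ht\big\}.\tag{S4}
$$

**Lemma S3.** *Let $\xi^\circ$ be a polyforest model satisfying Assumptions 1 and 2. There is a constant $\delta_0>0$ such that every model $\xi$ on the same graph with $\|\xi-\xi^\circ\|\le\delta_0$ is interior, has the same signs, and satisfies $\max_e|\theta_e-\theta^\circ_e|\le C\|\xi-\xi^\circ\|$. At such a point, for every path $P$ of the extended forest,*
$$
\sum_{e\in P}t_e^2\le C\|\dot\xi\|^2,\qquad \|\ddot\xi\|\le C\sqrt{\log(2m)}\,\|\dot\xi\|^2 .
$$

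*Proof.* The first statement follows from (S1), since in-degrees are at most $\rho_+^2/\rho_-^2$.

For three items of one latent variable, $2t_j=t(j,l)+t(j,l')-t(l,l')$. For a latent edge $(u,v)$ and items $j,l$ of its endpoints, $t_{uv}=t(j,l)-t_j-t_l$. All pairs in these formulas have $|\Sigma|\ge c$, and each is used a bounded number of times along a path. This proves the first inequality.

A linked pair separated by $D$ latent edges therefore has $t(j,l)^2\le C(D+2)\|\dot\xi\|^2$. For small $\delta_0$, it also has $|\Sigma_{jl}|\le\rho_1^D$, where $\rho_1=(1+\rho_+)/2$. Split $\|\ddot\xi\|^2=\sum\Sigma_{jl}^2t(j,l)^4$ at $D_0=C'\log(2m)$. Pairs with $D\le D_0$ contribute at most $C\log(2m)\|\dot\xi\|^4$. The others contribute at most
$$
Cp^2\sup_{D>D_0}\rho_1^{2D}(D+2)^2\,\|\dot\xi\|^4\le C\|\dot\xi\|^4
$$
when $C'$ is large. ∎

### S2 Proof of Theorem 1(i)

Let $G$ be the true DAG, and take $m$ to be its number of nodes. We may assume that $n/(m^2\log n)$ exceeds a large constant, since the bound is otherwise trivial. For a small constant $c_0$, consider the event
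$$
\varepsilon^2\log(2m)\le c_0,\qquad \varepsilon_\infty\le c_0 .
$$
By (S2), its complement has probability at most $Cm^2\log n/n$.

On this event, Lemma S1(c) gives $\|\widehat\xi-\xi^*\|\le C\varepsilon$, so Lemma S3 applies. By (S3) and Lemma S1(a,d),
$$
t^\top\widehat Ht\ge\big\{c-C\varepsilon_\infty-C\varepsilon\sqrt{\log(2m)}\big\}\|\dot\xi\|^2\ge\tfrac c2\|\dot\xi\|^2 .
$$
Equation (S4) and Lemma S1(b) now give $\widehat d_{\rm eff}(G)\le Cm^2$.

Let $G'$ be obtained by deleting an edge from any DAG in the true MEC. The endpoints of that edge are independent under $G'$, whereas their true absolute correlation is at least $\rho_-$. By (S1), all models on $G'$ have $\|\xi-\xi^*\|\ge c$. Lemma S1(c) gives $\widehat L_n(G')\le L_n(\xi^*)-c\le\widehat L_n(G)-c$. Therefore
$$
\operatorname{CLBIC}_n(G')-\operatorname{CLBIC}_n(G)\ge2cn-Cm^2\log n>0,
$$
simultaneously for all such $G'$. ∎

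### S3 Proofs of Propositions 2 and 3 and Theorem 1(ii)

Take the two sides to be the components of $G_m'$. Then $\xi'$ is a model on $G_m'$. Put $\mathbf g=\xi^*-\xi'$, which is also the tangent vector of $G_m$ at $\xi^*$ in the direction $\theta_{e_0}$.

On the side of node $\ell$,
$$
\sum_u\Phi_{u\ell}^2\le(1-\rho^2)^{-1}+m\rho^{2\ell+2}\le C,
$$
and the same bound holds for node $\ell+1$ on the other side. The cross-side correlations factor through $e_0$, so
$$
c\le\|\mathbf g\|\le C.\tag{S5}
$$
By (S2), both $\varepsilon$ and $\varepsilon_\infty$ are $o_{\mathbb P}(1)$.

**Proof of Proposition 2.** Lemma S1(c) gives
$$
\widehat L_n(G_m)\le L_n(\xi^*)+C\varepsilon^2,\qquad \widehat L_n(G_m')\ge L_n(\xi')\ge L_n(\xi^*)-C\varepsilon\|\mathbf g\|-C\|\mathbf g\|^2 .
$$
The claim follows from (S5). ∎

**Proof of Proposition 3.** Let $\mathcal T$ be the tangent space of $G_m$ at $\xi^*$, and let $\mathcal T'$ be that of $G_m'$ at $\xi'$. Define
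$$
Q_i=\sup_{\mathbf u\in\mathcal T}\{2\langle\mathbf s_i(\xi^*),\mathbf u\rangle-\mathcal H(\mathbf u,\mathbf u)\},\qquad Q_i'=\sup_{\mathbf u\in\mathcal T'}\{2\langle\mathbf s_i(\xi'),\mathbf u\rangle-\mathcal H'(\mathbf u,\mathbf u)\}.
$$
By Lemma S1(a,b), both lie in $[0,Cm^2]$ and are attained at vectors of norm at most $Cm$.

*Step 1: approximation of the fitted penalties.* We first show that, at $\xi^*$,
$$
\max_{j,l\text{ linked}}|t(j,l)|\le C\|\dot\xi\|.\tag{S6}
$$
Fix $k\le\ell$ and an item $l$ of node $k$. At least $cm$ items $j$ on leaves of hub $0$ have $\Sigma_{jl}^2\ge c\rho^{2\ell}\ge c/m$. One of them must satisfy $|t(j,l)|\le C\|\dot\xi\|$. Lemma S3 bounds each individual $|t_e|$ by $C\|\dot\xi\|$. Hence the sum of $t$ from node $0$ to node $k$ obeys the same bound. The argument applies equally to the other hub. Every $t(j,l)$ is a signed sum of a bounded number of these partial sums and individual coordinates, which proves (S6).

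The fitted value satisfies $\|\widehat\xi-\xi^*\|\le C\varepsilon$. Apply the same argument to $\vartheta=\widehat\theta-\theta^*$, using
$$
\sum_j(\Sigma^*_{jl})^2\{e^{\vartheta(j,l)}-1\}^2\le C\varepsilon^2
$$
and the bound on individual coordinates in Lemma S3. This gives $\max|\vartheta(j,l)|\le C\varepsilon$ when $\varepsilon$ is small. Thus $\widehat\Sigma_{jl}=\{1+O(\varepsilon)\}\Sigma^*_{jl}$ uniformly over linked pairs.

For each $t$, the first derivative of $\xi$ at the fit consequently differs from its value $\dot\xi$ at the truth by at most $C\varepsilon\|\dot\xi\|$. By (S6), the second derivative at the fit has norm at most $C\|\dot\xi\|^2$. Equation (S3) and Lemma S1 give
$$
t^\top\widehat Ht=\{1+o_{\mathbb P}(1)\}\mathcal H(\dot\xi,\dot\xi)
$$
uniformly in $t$. The inner product in (S4) equals $\langle\mathbf s_i(\xi^*),\dot\xi\rangle+O(m\varepsilon)\|\dot\xi\|$. Hence $\widehat d_{\rm eff}(G_m)=n^{-1}\sum_iQ_i+o_{\mathbb P}(m^2)$.

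The same reasoning applies to $G_m'$ at $\xi'$, by Lemma S2(a). The variables $Q_i-Q_i'$ are independent and bounded by $Cm^2$. Chebyshev's inequality therefore yields
$$
\widehat d_{\rm eff}(G_m)-\widehat d_{\rm eff}(G_m')=\mathbb E(Q_1-Q_1')+o_{\mathbb P}(m^2).\tag{S7}
$$

*Step 2: comparison of the tangent spaces.* Put $\mathbf s=\mathbf s_1(\xi^*)$, $U=\langle\mathbf s,\mathbf g\rangle$, and $H_g=\mathcal H(\mathbf g,\mathbf g)$. Then $|U|\le Cm$ and $H_g\asymp1$. We show that, uniformly over response vectors,
$$
Q_1-Q_1'\ge U^2/H_g-o(m^2).\tag{S8}
$$

Call an item *outer* if it belongs to a leaf and *inner* otherwise. Let $\mathcal O$ be the family of tables that contain only outer items. There are $O(\log m)$ inner items, which has two consequences. First, the tables outside $\mathcal O$ have weight $O(m\log m)$. Second, if $\mathbf v$ involves only outer items, then
$$
w\sum_{S\notin\mathcal O}|\mathbf v_S|^2\le C\,\frac{\log m}{m}\,\|\mathbf v\|^2.\tag{S9}
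$$
In addition, $|\xi_S^*-\xi'_S|=|\mathbf g_S|\le C/m$ for $S\in\mathcal O$.

Let $\mathbf u\in\mathcal T'$ attain $Q_1'$, and let $\mathbf v$ be its projection on the coordinates involving only outer items. Both have norm $O(m)$, and $\mathbf u-\mathbf v$ vanishes on the tables in $\mathcal O$. Lemma S1(b) and (S5) give
$$
\langle\mathbf s_1(\xi'),\mathbf u\rangle=\langle\mathbf s,\mathbf v\rangle+o(m^2).
$$
Discarding the nonnegative contributions of tables outside $\mathcal O$, and then using Lemma S1(a) and (S9), we obtain
$$
\mathcal H'(\mathbf u,\mathbf u)\ge w\sum_{S\in\mathcal O}\mathbf v_S^\top I_S(\xi')\mathbf v_S=\mathcal H(\mathbf v,\mathbf v)+o(m^2).
$$
Therefore
$$
Q_1'\le2\langle\mathbf s,\mathbf v\rangle-\mathcal H(\mathbf v,\mathbf v)+o(m^2).\tag{S10}
$$

We next approximate $\mathbf v$ within $\mathcal T$. Take the direction that generates $\mathbf u$, and retain only its components for leaf edges, outer loadings, and outer thresholds. Let $\mathbf v^+\in\mathcal T$ be the tangent vector of this direction in $G_m$. It agrees with $\mathbf v$ on all thresholds and all within-side outer pairs.

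For an outer item $j$, let $z_j$ be the sum of the direction along the path from $j$ to its hub. For items on distinct leaves of one hub, the corresponding coordinate of $\mathbf v$ is $\Sigma^*_{jl}(z_j+z_l)$, with $\Sigma_{jl}^*\ge c$. If this side has $N$ outer items, the sum of $(z_j+z_l)^2$ over such pairs is at least $(N-2q)\sum_jz_j^2$. Hence
$$
\sum_jz_j^2\le C\|\mathbf v\|^2/m=O(m).
$$
The nonzero coordinates of $\mathbf v^+-\mathbf v$ are of two types:

- For $j$ outer and $l$ inner, the coordinate is $\Sigma^*_{jl}z_j$, and $\sum_{l\text{ inner}}(\Sigma_{jl}^*)^2\le C$.
- For outer items on opposite sides, it is $\Sigma_{jl}^*(z_j+z_l)$, and $\Sigma_{jl}^*\le C/m$.

It follows that $\|\mathbf v^+-\mathbf v\|=O(\sqrt m)$.

Finally, $\mathcal H(\mathbf v,\mathbf g)=o(m)$. The tables outside $\mathcal O$ contribute $O(\sqrt{m\log m})$, by (S9) and Cauchy–Schwarz. On $\mathcal O$, replacing $I_S(\xi^*)$ by $I_S(\xi')$ changes the sum by at most $C\|\mathbf v\|\|\mathbf g\|/m=O(1)$. The resulting sum is zero by Lemma S2(b).

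Using $\mathbf v^++(U/H_g)\mathbf g\in\mathcal T$ in the definition of $Q_1$ now gives
$$
Q_1\ge2\langle\mathbf s,\mathbf v\rangle-\mathcal H(\mathbf v,\mathbf v)+U^2/H_g-o(m^2).
$$
Together with (S10), this proves (S8).

*Step 3: variability of the middle-edge score.* We use the information inequality for estimating functions (Godambe, 1960), and derive the instance needed. Let $U_{\mathcal O}$ be the contribution of $\mathcal O$ to $U$. By Lemma S1(b), $|U-U_{\mathcal O}|\le C\sqrt{m\log m}$.

The hubs have correlation $\varrho=\rho^{2\ell+1}\asymp1/m$. Let $R$ be the score for $\theta_{e_0}$ in the bivariate normal distribution of the two hubs. Since $\partial\varrho/\partial\theta_{e_0}=\varrho$,
$$
\mathbb ER^2=\frac{\varrho^2(1+\varrho^2)}{(1-\varrho^2)^2}\le\frac C{m^2}.
$$
Given the hubs, the distribution of the outer items does not depend on $\theta_{e_0}$. Thus $\partial_{\mathbf g}\log\pi_S(\mathbf Y_S)=\mathbb E(R\mid\mathbf Y_S)$ for $S\in\mathcal O$, and
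$$
\mathbb E(U_{\mathcal O}R)=w\sum_{S\in\mathcal O}\mathbf g_S^\top I_S(\xi^*)\mathbf g_S\ge c .
$$
The last inequality holds because there are at least $cm^2$ cross-side outer pairs. Each has $g_{jl}\ge c/m$, and the tables in $\mathcal O$ containing it have weight $1-o(1)$.

Cauchy–Schwarz gives $\mathbb EU_{\mathcal O}^2\ge cm^2$, and hence $\mathbb EU^2\ge cm^2$ for large $m$. Equations (S7) and (S8) complete the proof. ∎

**Proof of Theorem 1(ii).** Take $c=c_1/(4C_1)$ and $m_n=\lceil\{n/(c\log n)\}^{1/2}\rceil$. Then $m_n\le m$, $m_n\to\infty$, and $m_n^2/n\to0$. With probability tending to one, Propositions 2 and 3 give
$$
\operatorname{CLBIC}_n(G'_{m_n})-\operatorname{CLBIC}_n(G_{m_n})\le2C_1n-c_1m_n^2\log n\le-2C_1n<0 .
$$
The true MEC is then not stable, so it cannot be the output. ∎

### S4 Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Estimate each $\Sigma_{jl}$ by maximum likelihood in its own bivariate table. Recover the loadings and $\Phi$ from the formulas preceding (S1). Lemma S1(c) for a single table and Hoeffding's inequality show that $\max_{u,v}|\widehat\Phi_{uv}-\Phi_{uv}|$ is below any prescribed small constant with probability at least $1-Cm^2e^{-cn}$.

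Among pairs with $|\widehat\Phi_{uv}|>\rho_-/2$, take a maximum-weight spanning forest with weights $|\widehat\Phi_{uv}|$. A nonadjacent pair either has zero correlation, or has absolute correlation smaller than that of every edge on its path by at least $\rho_-(1-\rho_+)$. The selected forest is therefore the true skeleton.

The endpoints of an unshielded triple have correlation zero if the triple is a collider, and absolute correlation at least $\rho_-^2$ otherwise. Thresholding at $\rho_-^2/2$ finds all unshielded colliders. These and the skeleton determine the MEC. ∎

**Proof of Proposition 5.** For any DAG and parameter direction $t$, write $\dot f_S$ for the derivative of $\log\pi_S$ at the fit. Cauchy–Schwarz gives
$$
\Big\{w\sum_S\dot f_S(\mathbf Y_{iS})\Big\}^2\le(t^\top\widetilde Ht)\;w\sum_S\frac1{\widehat\pi_S(\mathbf Y_{iS})}.
$$
The average of $1/\widehat\pi_S(\mathbf Y_{iS})$ over $i$ is at most $K^r$. Thus $0\le\widehat d_{\rm eff}\le Cm^2$ for every graph and every data set.

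If $\varepsilon\le c_0\delta$, then (S1) and Lemma S1(c) give $\widehat L_n(G)-\widehat L_n(G')\ge c\delta^2$ for all the stated pairs of graphs. The probability bound follows from (S2). Taking $\delta=\rho_-$ gives Theorem 1(i).

For the lower bound, the outer-product estimate has no second-derivative term in (S3). At the fit of $G_m$, it has the same approximation $\mathcal H$. At the fit of $G'_m$, define $\mathcal H'$ using the matrices
$$
\sum_{\mathbf y}\pi_S(\mathbf y;\xi^*)\,\nabla\log\pi_S(\mathbf y;\xi')\,\nabla\log\pi_S(\mathbf y;\xi')^\top .
$$
They have eigenvalues in $[c,C]$ and are within $C|\xi^*_S-\xi'_S|$ of $I_S(\xi^*)$. These are the only properties of $\mathcal H'$ used in (S10), so the proof of Proposition 3 is otherwise unchanged. ∎

### S5 Proof of Theorem 6

Here $m$ is fixed. Parametrize the tree by its edge correlations, loadings, and thresholds. Put $\beta_n=\nu\sqrt{\log n/n}$. Then $\xi^*=\xi'+\beta_n\mathbf g$, where $\xi'$ and $\mathbf g$ are fixed and $\mathbf g$ has only cross-side coordinates.

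The conditional distribution of the items given $(\eta_a,\eta_b)$ does not depend on the coefficient of $e$. At coefficient zero, the score of $(\eta_a,\eta_b)$ is $\eta_a\eta_b$. Hence a cross-side table has score $\mathbb E(\eta_a\mid Y_j)\mathbb E(\eta_b\mid Y_l)$, and the composite score is $W_aW_b$. By independence of the sides, its variability is $J_e=\mathbb EW_a^2\,\mathbb EW_b^2$. Its sensitivity is
$$
\mathcal H'(\mathbf g,\mathbf g)=\sum_{j,l}\mathbb E\{\mathbb E(\eta_a\mid Y_j)^2\}\,\mathbb E\{\mathbb E(\eta_b\mid Y_l)^2\}=H_e .
$$
In particular, $J_e/H_e^2=\kappa_a\kappa_b$.

Lemmas S1(c) and S2(a) give $\widehat L_n(G)=L_n(\xi^*)+O_{\mathbb P}(n^{-1})$ and $\widehat L_n(G\setminus e)=L_n(\xi')+O_{\mathbb P}(n^{-1})$. Expanding the Kullback–Leibler divergences gives
$$
L_n(\xi^*)-L_n(\xi')=\tfrac12\beta_n^2H_e\{1+o(1)\}+O_{\mathbb P}(|\beta_n|n^{-1/2}).
$$
The difference in the fit terms is therefore $\nu^2H_e\log n+o_{\mathbb P}(\log n)$.

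Both fits converge to the interior point $\xi'$. The limiting sensitivity matrix is positive definite, because the parameters are smooth functions of $\xi$. By Lemma S2(b), it is block diagonal between the coefficient of $e$ and all other parameters. The blocks of the limiting sensitivity and variability matrices for those other parameters are the limits under $G\setminus e$. Consequently,
$$
\widehat d_{\rm eff}(G)-\widehat d_{\rm eff}(G\setminus e)\xrightarrow{\ \mathbb P\ }J_e/H_e=H_eV_e .
$$
This proves the stated limit. Deleting any other edge raises the fit term by order $n$, as in Section S2, and the stability claims follow.

To prove (1), write $\Phi$ for $\Phi_A$ and put $Z_u=\sum_{j:k_j=u}\mathbb E(\eta_u\mid Y_j)$. Then $W_a=\sum_u\Phi_{au}Z_u$. Assumption 1 implies $\iota_u=\mathbb E(\eta_uZ_u)\in[c,q]$. Therefore
$$
\mathbb E(\eta_aW_a)=\sum_u\Phi_{au}^2\iota_u\asymp(\Phi^2)_{aa}.
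$$
Every product $\Phi_{au}\Phi_{uv}\Phi_{va}$ is nonnegative, because each edge of the tree occurs in it zero or two times. The projection of $W_a$ on the linear span of the latent variables is $\sum_u\Phi_{au}\iota_u\eta_u$. Its variance is at least $c(\Phi^3)_{aa}$.

For the upper bound, Gebelein's (1941) inequality states that square-integrable functions of two jointly normal variables have absolute correlation at most that of the variables. Applied to $\mathbb E(Z_u\mid\eta_u)$ and $\mathbb E(Z_v\mid\eta_v)$, it gives $|\operatorname{Cov}(Z_u,Z_v)|\le q^2|\Phi_{uv}|$ for $u\ne v$. Also, $\operatorname{Var}(Z_u)\le q^2$. Thus $\mathbb EW_a^2\asymp(\Phi^3)_{aa}$, which proves (1). ∎

### S6 Proof of Theorem 7

Root one side at $a$. Let $\sigma_u$ be the sum of $\Phi_{uv}^2$ over $u$ and its descendants $v$. In terms of the independent innovations $\zeta_u$ of this rooted tree,
$$
\sum_v\Phi_{av}\eta_v=\sum_u\Phi_{au}\sigma_u\zeta_u .
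$$
The innovation variances lie in $[1-\rho^2,1]$. Hence
$$
(\Phi^2)_{aa}=\sigma_a,\qquad(\Phi^3)_{aa}\asymp\sum_u\Phi_{au}^2\sigma_u^2.\tag{S11}
$$
Put $\mu=d\rho^2$. At the root of a complete tree of height $k$, the two sums in (S11) are
$$
f_k=\sum_{j=0}^k\mu^j,\qquad F_k=\sum_{j=0}^k\mu^jf_{k-j}^2 .
$$
The orders of $(f_k,F_k)$ are $(1,1)$ if $\mu<1$, $(k+1,(k+1)^3)$ if $\mu=1$, and $(\mu^k,\mu^{2k})$ if $\mu>1$.

**Arbitrary trees.** We have $(\Phi^3)_{aa}\le\|\Phi\|_{\rm op}(\Phi^2)_{aa}$ and $(\Phi^2)_{aa}\ge1$. Thus (1) gives $\kappa_a\le C\|\Phi\|_{\rm op}$.

Root the side at a leaf, so that each node has at most $d$ children. Each column of $B^j$ has at most one nonzero entry, and so $\|B^j\|_{\rm op}\le\rho^j\min(d^j,m)^{1/2}$. Since $\Omega\preceq I$,
$$
\|\Phi\|_{\rm op}\le\Big\{\sum_{j\ge0}\rho^j\min(d^j,m)^{1/2}\Big\}^2 .
$$
The right side has order $1$, $\log^2m$, or $m^{1-2x}$ according as $\mu<1$, $\mu=1$, or $\mu>1$. Multiplying the bounds for the two sides gives the upper bounds.

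When $\mu<1$, the lower bound follows from $V_e\ge1$. When $\mu\ge1$, take a complete tree of height $h$ and attach a path of length $\ell$ to its root. Choose $\ell$ to be the least integer with $\rho^{2\ell}f_h\le1$, and let $a$ be the far end of the path. Then $\sigma_a\asymp1$, and (S11) gives
$$
\kappa_a\ge c\rho^{2\ell}F_h\ge cF_h/f_h .
$$
This has order $h^2$ when $\mu=1$ and $\mu^h$ when $\mu>1$. Join two copies by $e$, and choose $h$ as large as the bound of $m$ nodes permits. Then $d^h\asymp m$ and $\mu^h\asymp m^{1-2x}$, giving the matching lower bounds.

**The balanced tree.** Let its height be $h$. Suppose the child $b$ has height $k$, and put $D=h-k-1$. Then $\kappa_b\asymp F_k/f_k^2$.

The side of $a$ consists of the path $a=a_0,\dots,a_D$ leading to the original root. At $a_j$ there are $d-1$ attached complete subtrees of height $k+j$. Rooting this side at $a$, we obtain from (S11)
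$$
\sigma_{a_j}\asymp\sum_{i=j}^D\rho^{2(i-j)}f_{k+i},\qquad \kappa_a\asymp\sigma_{a_0}^{-2}\sum_{j=0}^D\rho^{2j}\big(\sigma_{a_j}^2+F_{k+j}\big).
$$
If $\mu<1$, both factors of $V_e$ have order one. If $\mu=1$, then $\sigma_{a_j}\asymp k+j+1$ and both factors have order $k+1$. The maximum of $V_e$ is then of order $h^2\asymp\log^2m$.

Suppose $\mu>1$, and put $A_i=\sum_{j=0}^i(d\rho^4)^j$. Then $\kappa_b\asymp1$, $\sigma_{a_j}\asymp\mu^{k+j}A_{D-j}$, and $F_{k+j}\le C\sigma_{a_j}^2$. Therefore
$$
V_e\asymp A_D^{-2}\sum_{j=0}^D(d\rho^3)^{2j}A_{D-j}^2.\tag{S12}
$$

If $d\rho^4<1$, all $A_i$ have order one. Expression (S12) then has order $1$, $D+1$, or $(d\rho^3)^{2D}$ according as $d\rho^3<1$, $d\rho^3=1$, or $d\rho^3>1$.

If $d\rho^4\ge1$, the summand with $j=D-i$ is at most $(d\rho^3)^{2D}(i+1)^2\rho^{2i}$, and the summand with $j=D$ equals $(d\rho^3)^{2D}$. Thus $V_e\asymp(d\rho^3)^{2D}/A_D^2$. This has order $\rho^{-2D}/(D+1)^2$ when $d\rho^4=1$, and order $\rho^{-2D}$ when $d\rho^4>1$.

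In each case with $\mu>1$, the maximum is attained up to constants at $D=h-1$. Substituting $d^h\asymp m$ and $\rho=d^{-x}$ gives the last column of the table. ∎
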